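# Fixed $T$ Minimax Rates for Linear Panel Data Models with Interactive Fixed Effects and Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately one slope coefficient can be estimated in a static panel with $R$ interactive fixed effects, when $T\ge 2R+1$ is fixed and the number of covariates $K$ grows with $n$. The assumptions are those under which Higgins (2021) obtains $\sqrt n$ consistency for fixed $K$, now imposed uniformly in $K$: bounded coefficients and fourth moments, weakly correlated errors, and non-collinearity. His transformation of the model requires $TK\le n$. The main result is that, when $TK/n$ has a limit in $(0,1)$, the minimax rate is $n^{-1/(2R(T-2R)+2)}$. With nonrandom factors it is $n^{-1/(R(T-2R)+2)}$, up to a logarithm. The lower bounds hold with a known number of strong factors and with uncorrelated, homoskedastic errors. The upper bounds are attained by an estimator that uses only the transformed data, whereas principal components applied to those data can be inconsistent. The minimax rate improves to $\sqrt{\log n/n}$ under independent standard normal errors, and $\sqrt n$ consistency returns if the covariates have a bounded Gram matrix.

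## 1 Introduction

This paper concerns short panels with interactive fixed effects and many covariates. Outcomes for $n$ units over $T$ periods are collected in the $n\times T$ matrix

$$
Y=\sum_{k=1}^K\beta_kX_k+\Lambda F^\top+\varepsilon, \tag{1.1}
$$

where the $X_k$ are observed and strictly exogenous, $\Lambda$ is an $n\times R$ matrix of loadings, $F$ is a $T\times R$ matrix of factors, and $\varepsilon$ is a matrix of errors. The integers $R\ge1$ and $T\ge2R+1$ are fixed and known, while $K$ may grow with $n$. The parameter of interest is the scalar $\beta_1$. The remaining covariates are controls, and their coefficients need not be sparse.

If the factors were known, as they are with individual effects, the number of controls would have no bearing on the rate. Least squares estimates $\beta_1$ at rate $n^{-1/2}$ whenever $X_1$ retains variation after the controls and the effects have been partialled out. This is the starting point for inference with many covariates in, for example, Cattaneo, Jansson and Newey (2018). With $T$ fixed, not knowing the factors adds only $R(T-R)$ parameters, so one might expect the same conclusion.

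For fixed $K$ the conclusion is correct. Alongside the methods of Pesaran (2006) and Ahn, Lee and Schmidt (2013), Higgins (2021) projects the model onto the $TK$ columns of the covariates and applies the principal component (PC) estimator of Bai (2009) and Moon and Weidner (2015). His first proposition gives $\sqrt n$ consistency under conditions on only the first two moments of the errors. The projection needs $TK\le n$, and the error bound becomes $\sqrt{K/n}$ once $K$ is tracked. Both features appear to belong to the method rather than to the model.

Earlier work does not say whether this is so. Vogt, Walsh and Linton (2022) allow many covariates and fixed $T$, but assume sparse coefficients and a factor structure in the covariates. Further estimators with high-dimensional controls are developed by Chen, Polselli and Clarke (2026) and Chen, Ma and Yu (2026). The minimax analysis of Zhu (2019) and the robust estimator of Armstrong, Weidner and Zeleneev (2022) address weak factors in large panels, where the parametric rate is attainable when the two dimensions are comparable. No lower bound that captures the cost of many controls in (1.1) appears to be available.

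The present paper shows that this cost is polynomial. Write

$$
q:=R(T-2R).
$$

Suppose that the assumptions of Higgins's consistency result hold uniformly in $K$, and that $TK/n$ has a limit in $(0,1)$. Then the minimax rate for $\beta_1$ is $n^{-1/(2q+2)}$. Those assumptions allow the factors to be correlated with the errors. If the factors are instead nonrandom, the rate is $n^{-1/(q+2)}$ up to a logarithm. With three periods and one nonrandom factor, therefore, two unknown numbers turn a square root rate into essentially a cube root rate. The factors in the lower bounds are strong, and the errors are uncorrelated and homoskedastic, although not independent.

If non-collinearity is required only of $X_1$, the rate is found for every diverging $K$ with $\limsup TK/n<1$. It is

$$
\min\left\{\sqrt{K/n},\;n^{-1/(d+2)}\right\},
$$

where $d=2q$ in general, and $d=q$, again up to a logarithm, for nonrandom factors. In this sense Higgins's rate cannot be improved until $K$ reaches $n^{d/(d+2)}$. Beyond that point it can be improved, and further controls cost nothing more.

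**Outline:** Section 2 describes the transformation and two estimators. Section 3 states the assumptions and gives upper bounds. Section 4 constructs the least favourable panels, and Section 5 presents the minimax rates. Section 6 considers independent errors and well-conditioned covariates. Section 7 concludes. Proofs are in the appendices.

**Notation:** For matrices of the same size, $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. The orthogonal projector onto a subspace $G$, or onto the columns of a matrix $G$, is $P_G$, and $M_G:=I-P_G$. The $r$-th largest eigenvalue is $\mu_r(\cdot)$, and $\delta\cdot X:=\sum_k\delta_kX_k$. The set of $2R$-dimensional subspaces of $\mathbb R^T$ is $\mathbb G$, with distance $\|P_G-P_{G'}\|_2$. It is a compact manifold of dimension $2q$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $K$.

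## 2 Estimation Approach

### 2.1 Transformation

Let $\mathscr X:=(X_1,\dots,X_K)$, and let the columns of $Q_{\mathscr X}$ be an orthonormal basis for its column space. A tilde denotes premultiplication by $Q_{\mathscr X}^\top$. The transformed model has at most $TK$ rows, and Higgins's estimator $\hat\beta^{PC}$ is obtained by minimising

$$
\|\tilde Y-\beta\cdot\tilde X-\tilde\Lambda F^\top\|_F^2
$$

over $\beta$, $\tilde\Lambda$ and $F$. The transformed error has of order $K$ entries. It ceases to be negligible when $K$ is of order $n$, much as in a regression with many instruments (Bekker, 1994).

### 2.2 A Min–Max Estimator

For $G\in\mathbb G$, let $\hat\beta_1(G)$ be the first coefficient in the least squares regression of $YM_G$ on $X_1M_G,\dots,X_KM_G$. This depends only on the transformed data, and it is free of the factor term whenever $G$ contains the columns of $F$.

Given $h\in(0,1]$, let $\mathbb G_h$ be a maximal $h$-separated subset of $\mathbb G$. For an $R$-dimensional subspace $\mathcal F\subset\mathbb R^T$, let $\mathbb G_h(\mathcal F)$ consist of the members of $\mathbb G_h$ that lie within distance $h$ of some $G'\in\mathbb G$ containing $\mathcal F$. Define

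$$
\check\beta_1(h):=\min_{\mathcal F}\ \max_{G\in\mathbb G_h(\mathcal F)}\hat\beta_1(G). \tag{2.1}
$$

Any two $R$-dimensional subspaces lie in a common member of $\mathbb G$, so any two of the sets $\mathbb G_h(\mathcal F)$ intersect. It follows that, for every $\mathcal F^0$,

$$
\min_{G\in\mathbb G_h(\mathcal F^0)}\hat\beta_1(G)\ \le\ \check\beta_1(h)\ \le\ \max_{G\in\mathbb G_h(\mathcal F^0)}\hat\beta_1(G). \tag{2.2}
$$

Taking $\mathcal F^0$ to be the true factor space shows that the estimator lies between two regressions from which the factors have almost been removed.

**Remark 1.** Combining linear estimators, one for each pair of convex components of a parameter space, is an idea of Cai and Low (2004). A min–max form of it is used by Juditsky and Nemirovski (2018). Estimator (2.1) adapts this idea to a continuum of factor spaces.

## 3 Consistency

Let $\mathcal C$ be the $\sigma$-algebra generated by the covariates. The following assumptions involve positive constants $\bar C$ and $b$ that do not depend on $n$ or $K$.

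**Assumption MD (Model).** The vector $\beta$ is nonrandom with $\|\beta\|_2\le\bar C$. The entries of $X_1,\dots,X_K$, $\Lambda$ and $F$ have fourth moments at most $\bar C$.

**Assumption ER (Error).** $\mathbb E[\varepsilon\mid\mathcal C]=0$, and the absolute row sums of $\operatorname{Var}(\operatorname{vec}\varepsilon\mid\mathcal C)$ are at most $\bar C$.

**Assumption CS (Consistency).** Almost surely, $\|(\delta\cdot X)M_G\|_F^2\ge nTb\,\|\delta\|_2^2$ for all $\delta\in\mathbb R^K$ and $G\in\mathbb G$.

With $T$ fixed, these are Higgins's assumptions of the same names for the static model, with the true number of factors set to $R$ in the last. To see this for Assumption CS, note that $\min_{G\in\mathbb G}\|ZM_G\|_F^2=\sum_{r>2R}\mu_r(Z^\top Z)$, and that the transformation leaves $(\delta\cdot X)^\top(\delta\cdot X)$ unchanged.

Since only $\beta_1$ is of interest, a weaker condition is also natural.

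**Assumption CS1 (Consistency, One Coefficient).** Almost surely, $\|(\delta\cdot X)M_G\|_F^2\ge nTb\,\delta_1^2$ for all $\delta\in\mathbb R^K$ and $G\in\mathbb G$.

As Higgins points out in his Remark 5, Assumption ER does not make the factors independent of the errors. Results are therefore given both with and without the following restriction.

**Assumption FF (Fixed Factors).** $F$ is nonrandom.

Set

$$
d:=\begin{cases}q&\text{if Assumption FF is imposed,}\\ 2q&\text{otherwise,}\end{cases}
\qquad
\rho_d:=\min\left\{\sqrt{K/n},\,n^{-1/(d+2)}\right\}.
$$

The upper bounds in this paper hold for any $\bar C$ and $b$. For the examples and lower bounds it is assumed throughout that $b\le1/(3T)$ and that $\bar C$ exceeds a threshold depending only on $T$.

**Proposition 1 (Principal Components).**

(i) *Under Assumptions ER and CS1, any minimiser satisfies $\mathbb E|\hat\beta_1^{PC}-\beta_1|\lesssim\sqrt{K/n}$.*

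(ii) *Let $K\to\infty$ with $TK\le n$. There are panels satisfying Assumptions MD, ER, CS and FF, with mutually orthogonal covariates and independent normal errors, in which*

$$
\hat\beta_1^{PC}-\beta_1\ge\sqrt{\frac Kn}\left(\frac{R}{2(T-R)}-o_p(1)\right).
$$

Part (i) is the argument behind Higgins's Proposition 1, with $K$ made explicit. Part (ii) shows that the bound is attained, so the PC estimator can be inconsistent when $K$ is proportional to $n$. The min–max estimator remains consistent.

**Proposition 2 (Consistency, Min–Max).** *Under Assumptions MD, ER and CS1, with or without FF, and for any $K$,*

$$
\mathbb E|\check\beta_1(h)-\beta_1|\lesssim h+\sqrt{\frac{\min\{K,h^{-d}\}}{n}} .
$$

*In particular, $\mathbb E|\check\beta_1(\rho_d)-\beta_1|\lesssim\rho_d$.*

The first term is what remains of the factors at resolution $h$. The second is the cost of comparing $h^{-d}$ regressions. This may seem wasteful, because regressions with nearby $G$ would ordinarily be highly correlated. The next section constructs covariates for which the cost cannot be avoided.

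## 4 Least Favourable Panels

The aim is to make a change in $\beta_1$ absorbable by the controls and the factor term in $N$ different ways, which leave mutually orthogonal remainders. If the errors can conceal one remainder chosen at random, the change cannot be detected.

The obstacle is non-collinearity. Averaging the $N$ ways makes the remainders small, and so threatens to reproduce $X_1$ from the controls and a low rank matrix. The following property prevents this for every weighted average and every $G$.

**Definition 1.** Let $L,m\ge1$. An *$(N,L,m)$-system of rank $s$* is a family of $sN\times T$ matrices $\Gamma_j=\phi_j\otimes F_j^\top$, $j=1,\dots,N$, with the following properties. Each $\phi_j\in\mathbb R^N$ satisfies $1\le\|\phi_j\|_2\le2$. Each $F_j$ is $T\times s$, with entries in $[0,1]$ and top block $I_s$. Finally,

$$
\Big(\sum_{j=1}^N\omega_j\Big)^2\le m\left(\|\omega\|_2^2+L^2\|(\omega\cdot\Gamma)M_G\|_F^2\right)\qquad\text{for all }\omega\in\mathbb R^N,\ G\in\mathbb G. \tag{4.1}
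$$

The number $L$ plays the role of $1/h$, so matching Proposition 2 requires $N\asymp L^d$ with $m$ small. Orthogonal vectors $\phi_j$ cannot deliver this when $d>2$, since equal weights in (4.1) then force $N\lesssim mL^2$. The construction below instead gives nearby factors correlated loadings at every scale.

**Proposition 3 (Existence of Systems).** *There is a constant $C$, depending only on $T$, such that the following exist for all integers $J,N\ge1$:*

(i) *a $(2^{2qJ},2^J,C)$-system of rank $2R$;*

(ii) *a $(2^{qJ},2^J,CJ^2)$-system of rank $R$;*

(iii) *an $(N,N^T,C)$-system of rank $1$.*

**Remark 2.** Part (ii) needs a family of factor spaces of which, at every scale, few come close to lying in any one $G$. For $R=1$ this is a set of points with few members near any line. The proof uses a random Cantor set, following the approach by which Shmerkin and Suomala (2012) construct sets that are not tube null. The version needed here is proved in full.

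To turn a system into covariates, suppose that $N\le K-1$ and $TK+sN\le n$. Among the $n$ rows, mark out $K$ blocks of $T$ rows, labelled $0,\dots,K-1$, and one further block of $sN$ rows. Let $B_j$ be the $n\times T$ matrix equal to $I_T$ on block $j$ and zero elsewhere. Regard $\Gamma_j$ as an $n\times T$ matrix supported on the further block. Up to rotation and scale, the covariate of interest is $B_0$ and the controls are

$$
W_j:=\begin{cases}B_j+L\Gamma_j-m^{-1/2}B_0,&1\le j\le N,\\ B_j,&N<j\le K-1.\end{cases} \tag{4.2}
$$

Thus $m^{-1/2}B_0+W_j-L\Gamma_j=B_j$ for $j\le N$, and the $B_j$ are the orthogonal remainders.

Let $j^*$ be uniform on $\{1,\dots,N\}$. A random $n\times T$ matrix $U$, independent of $j^*$, is said to *conceal* $a>0$ if the laws of $U+aB_{j^*}$ and $U-aB_{j^*}$ are each within total variation distance $1/4$ of the law of $U$.

**Proposition 4 (Lower Bound).** *Take an $(N,L,m)$-system of rank $s$, where $s\le R$ or $s=2R$, and suppose that $N\le K-1$ and $TK+sN\le n$. Let $U$ conceal $a$, where $aL\le\sqrt n$. Let $O$ be a uniformly distributed $n\times n$ orthogonal matrix. There is a finite family of models (1.1), in which the covariates are functions of $O$, and $O^\top\varepsilon$ is independent of $O$ with the law of $U$, such that:*

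(i) *Assumptions MD and CS1 hold, and $\mathscr X$ has full column rank. Assumption CS holds if $NL^2\le K-1$, and Assumption FF holds if $s\le R$.*

(ii) *For every estimator of $\beta_1$, there is a model in the family under which its error is at least $a/(2\sqrt{mn})$ with probability at least $1/4$.*

(iii) *If $s\in\{R,2R\}$, then $\mu_R(F^\top F)\ge1$ and $\mu_R(\Lambda^\top P_{\mathscr X}\Lambda)\ge a^2(L^2-1)$.*

## 5 Minimax Rates

For a given set of assumptions, define

$$
\mathfrak R:=\inf_{\hat\beta_1}\ \sup\ \mathbb E|\hat\beta_1-\beta_1| .
$$

The infimum is over all estimators based on the original, untransformed data. The supremum is over all models (1.1) that satisfy the assumptions. Each lower bound below comes from an error that occurs with probability at least $1/4$, so it also restricts uniform rates of convergence in probability.

### 5.1 Minimax Rate: Diverging $K$

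**Theorem 1 (Diverging $K$).** *Let $K\to\infty$ with $\limsup TK/n<1$. Under Assumptions MD, ER and CS1,*

$$
\mathfrak R\asymp\min\left\{\sqrt{K/n},\ n^{-1/(2q+2)}\right\}.
$$

*If Assumption FF is added, then*

$$
\frac1{\log K}\min\left\{\sqrt{K/n},\ n^{-1/(q+2)}\right\}\ \lesssim\ \mathfrak R\ \lesssim\ \min\left\{\sqrt{K/n},\ n^{-1/(q+2)}\right\}.
$$

The order $\sqrt{K/n}$ is the usual error for a whole vector of $K$ coefficients. Theorem 1 shows that, up to $K\asymp n^{d/(d+2)}$, a single coefficient is no easier to estimate. In that range Higgins's estimator is rate optimal, up to the logarithm under Assumption FF. For $K$ of larger order, Propositions 1 and 2 show that it is not.

### 5.2 Minimax Rate: $K$ Proportional to $n$

The main result imposes the full non-collinearity condition.

**Theorem 2 (Proportional $K$).** *Let $TK/n\to\kappa\in(0,1)$. Under Assumptions MD, ER and CS,*

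$$
\mathfrak R\asymp n^{-1/(2R(T-2R)+2)} .
$$

*If Assumption FF is added, then*

$$
\frac{n^{-1/(R(T-2R)+2)}}{\log n}\ \lesssim\ \mathfrak R\ \lesssim\ n^{-1/(R(T-2R)+2)} .
$$

*Both lower bounds continue to hold over models in which $\operatorname{Var}(\operatorname{vec}\varepsilon\mid\mathcal C)=I_{nT}$, the errors have bounded fourth moments, and all $R$ eigenvalues of $F^\top F/T$ and of $\tilde\Lambda^\top\tilde\Lambda/n$ exceed a positive constant depending only on $T$ and $\kappa$.*

The last sentence shows that the slow rate is not caused by weak factors, by an unknown number of factors, or by an unknown error covariance. Nor is it caused by the transformation, since the upper bounds use only the transformed data while the lower bounds apply to all of the data.

**Remark 3.** Under Assumptions MD, ER and CS, the proof gives $\mathfrak R\gtrsim K^{d/(2d+4)}/\sqrt n$ for every sequence $K$ covered by Theorem 1, with a further factor $1/\log K$ under FF. Uniform $\sqrt n$ consistency is therefore lost as soon as $K$ diverges. This paper does not determine the exact rate under CS when $K=o(n)$, nor whether the logarithm under FF can be removed.

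## 6 Further Matter

### 6.1 Independent Errors

The errors used for Theorems 1 and 2 are uncorrelated but dependent. Independence does not restore the parametric rate, even when the distribution of the errors is known.

**Proposition 5 (Independent Errors).** *Let $TK/n\to\kappa\in(0,1)$, and impose Assumptions MD, CS and FF, with $\bar C$ large enough in terms of $T$ and $\kappa$. Let the errors be i.i.d. and independent of the covariates and loadings.*

(i) *If they are standard normal, then $\mathfrak R\asymp\sqrt{\log n/n}$.*

(ii) *If they have Student's $t$ distribution with five degrees of freedom, then $\mathfrak R\gtrsim n^{\gamma-1/2}$, where $\gamma=1/(6T(2T+1))$.*

### 6.2 Well-Conditioned Covariates

Assumption MD bounds each covariate, but it allows linear combinations of them to be large. For fixed $K$ the distinction is immaterial. For growing $K$, bounding the combinations removes the loss.

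**Assumption BG (Bounded Gram Matrix).** Almost surely, $\|\delta\cdot X\|_F^2\le nT\bar C\|\delta\|_2^2$ for all $\delta\in\mathbb R^K$.

**Proposition 6 ($\sqrt n$ Consistency).** *Under Assumptions MD, ER, CS and BG, and for any $K$,*

$$
\mathbb E|\check\beta_1(n^{-1/2})-\beta_1|\lesssim n^{-1/2}.
$$

*In particular, suppose that MD and ER hold, that the entries of the covariates are independent standard normal, and that $\limsup K/n<T-2R$. Then $\check\beta_1(n^{-1/2})-\beta_1=O_p(n^{-1/2})$.*

For such covariates the limit $K\le n/T$ can thus be raised to nearly $n(T-2R)$. Beyond that value Assumption CS must fail, because the matrices $(\delta\cdot X)M_G$ lie in a space of dimension $n(T-2R)$. The example in Proposition 1(ii) satisfies Assumption BG, so this assumption does not rescue the PC estimator.

## 7 Conclusion

This paper has examined how far the fixed $T$ consistency result of Higgins (2021) extends to static models with many covariates. Under his assumptions, with $TK/n$ tending to a limit in $(0,1)$, a single coefficient can still be estimated consistently from the transformed data. The best uniform rate, however, is $n^{-1/(d+2)}$, up to a logarithm when the factors are nonrandom, where $d$ is the dimension of a family of subspaces of $\mathbb R^T$. A theory of $\sqrt n$ inference with many controls therefore needs a restriction that is unnecessary with individual effects. Assumption BG is enough for the rate, but it excludes covariates that share a strong common component. Finding the weakest such restriction is a natural next step.

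## Appendix A. Proofs for Section 3

Two facts are used repeatedly. First, Assumption ER gives $\|\operatorname{Var}(\operatorname{vec}\varepsilon\mid\mathcal C)\|_2\le\bar C$. Hence, for any $\mathcal C$-measurable matrix $A$,

$$
\mathbb E[\langle A,\varepsilon\rangle^2\mid\mathcal C]\le\bar C\|A\|_F^2,\qquad \mathbb E\|\tilde\varepsilon\|_F^2\le\bar CT^2K. \tag{A.1}
$$

Second, if $O$ is a uniformly distributed $n\times n$ orthogonal matrix and $v\in\mathbb R^n$ is independent of $O$, then

$$
\mathbb E(Ov)_i^4=\frac{3\,\mathbb E\|v\|_2^4}{n(n+2)}. \tag{A.2}
$$

### A.1 Proof of Proposition 1

(i) The minimised residual has norm at most $\|\tilde\varepsilon\|_F$. Postmultiply it by $M_G$, where $G\in\mathbb G$ contains both the true and the estimated factors. The triangle inequality gives

$$
\|((\hat\beta^{PC}-\beta)\cdot X)M_G\|_F\le2\|\tilde\varepsilon\|_F.
$$

The claim follows from CS1 and (A.1).

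(ii) Let $P_1$ and $P_2$ project onto the first $R$ and the next $R$ coordinates of $\mathbb R^T$. With $B_j$ as in Section 4, set

$$
X_k=\sqrt n\,OB_{k-1},\qquad\beta=0,\qquad\Lambda F^\top=\sqrt K\,OB_0P_2,\qquad\varepsilon=OU.
$$

Here $F$ consists of the nonzero columns of $P_2$, and $U$ is independent of $O$ with i.i.d. $N(0,\Sigma)$ rows, where $\Sigma=I_T+P_1$. Then $\varepsilon$ has the law of $U$ and is independent of $O$. Assumptions ER, CS, FF and BG are immediate, and MD follows from (A.2).

Up to a rotation, the transformed outcome consists of $T\times T$ blocks $Y_0,\dots,Y_{K-1}$. These are the corresponding blocks of $U$, with $\sqrt KP_2$ added to $Y_0$. Concentrating out the slopes and loadings leaves

$$
\sum_{j=0}^{K-1}\left\{\operatorname{tr}(Y_j^\top Y_jM)-\frac{\operatorname{tr}(Y_jM)^2}{T-R}\right\},
$$

to be minimised over projectors $M$ of rank $T-R$. At a minimiser $\hat M$,

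$$
\hat\beta_1^{PC}=\frac{\operatorname{tr}(Y_0\hat M)}{\sqrt n\,(T-R)}.
$$

The terms with $j\ge1$ are i.i.d., with mean $c_T\operatorname{tr}(\Sigma M)$, where $c_T=T-1/(T-R)\ge2$. They are quadratic polynomials in $M$, so the law of large numbers holds uniformly in $M$. The term with $j=0$ lies between $0$ and $\|Y_0\|_F^2=K(R+o_p(1))$. Comparing $\hat M$ with $I_T-P_1$ therefore gives $\operatorname{tr}(P_1\hat M)\le R/2+o_p(1)$.

Since $I_T-\hat M$ has rank $R$, $\operatorname{tr}((P_1+P_2)\hat M)\ge R$. Hence $\operatorname{tr}(P_2\hat M)\ge R/2-o_p(1)$. The result follows from $\operatorname{tr}(Y_0\hat M)=\sqrt K\operatorname{tr}(P_2\hat M)+O_p(1)$. ∎

### A.2 Proof of Proposition 2

Let $\ddot X_G$ be the residual from regressing $X_1M_G$ on $X_2M_G,\dots,X_KM_G$. By CS1, $\|\ddot X_G\|_F^2\ge nTb$. Put $A_G:=\ddot X_G/\|\ddot X_G\|_F^2$. Then $\hat\beta_1(G)=\langle A_G,Y\rangle$, and

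$$
A_G=P_{\mathscr X}A_GM_G,\qquad\langle A_G,X_k\rangle=1\{k=1\},\qquad\|A_G\|_F\le(nTb)^{-1/2}.
$$

Let $\mathcal F^0$ be an $R$-dimensional subspace containing the columns of $F$. If $G\in\mathbb G_h(\mathcal F^0)$, then $\|P_{\mathcal F^0}M_G\|_2\le h$. By (2.2),

$$
|\check\beta_1(h)-\beta_1|\le\frac{h\|\Lambda F^\top\|_F}{\sqrt{nTb}}+\max_{G\in\mathbb G_h(\mathcal F^0)}|\langle A_G,\varepsilon\rangle|. \tag{A.3}
$$

The first term has expectation $O(h)$ by MD. The second is at most $\|\tilde\varepsilon\|_F/\sqrt{nTb}$, which has expectation $O(\sqrt{K/n})$.

For the other bound on the second term, note that $|\mathbb G_h|\lesssim h^{-2q}$. The members of $\mathbb G$ that contain $\mathcal F^0$ form an isometric copy of the set of $R$-dimensional subspaces of $\mathbb R^{T-R}$, a compact manifold of dimension $q$. They can be covered by $O(h^{-q})$ balls of radius $h$. A ball of radius $2h$ holds at most $5^{T^2}$ members of $\mathbb G_h$, so $|\mathbb G_h(\mathcal F^0)|\lesssim h^{-q}$.

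The maximum in (A.3) is thus bounded by a maximum over a nonrandom set of size $O(h^{-d})$, namely $\mathbb G_h(\mathcal F^0)$ under FF and $\mathbb G_h$ otherwise. Bounding its square by the sum of squares and using (A.1) gives an expectation of order $\sqrt{h^{-d}/n}$. ∎

## Appendix B. Proof of Proposition 3

Constants in this appendix depend only on $T$. Parts (i) and (ii) are proved together. Let $s=2R$ or $s=R$ respectively, and put

$$
d=s(T-2R),\qquad D=s(T-s).
$$

Identify $[0,1)^D$ with a set of $s\times(T-s)$ matrices $x$, and define

$$
F(x):=(I_s,\ x)^\top,\qquad g_G(x):=\|F(x)^\top M_G\|_F .
$$

The function $g_G(x)$ is $1$-Lipschitz in $x$ and $T$-Lipschitz in $G$. A dyadic cube $Q\subset[0,1)^D$ of level $k=k(Q)$ has side $2^{-k}$ and centre $x_Q$. Call it *near* $G$ if $g_G(x_Q)\le2\sqrt D\,2^{-k}$, and *far* from $G$ otherwise.

### B.1 A Tree of Factor Spaces

**Lemma B.1.** *Let $G\in\mathbb G$, let $Q$ have level $l$, and let $k\ge l$. The fraction of level-$k$ subcubes $Q'$ of $Q$ with $g_G(x_{Q'})\le4\sqrt D\,2^{-k}$ is at most $C_12^{-(k-l)d}$.*

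*Proof.* These subcubes lie in $S:=\{x\in Q:g_G(x)\le\eta\}$, where $\eta=5\sqrt D\,2^{-k}$. If $\eta>1/2$, then $k$ is bounded and the claim is trivial. So suppose that $\eta\le1/2$ and that $S$ contains a point $x_0$.

Let the columns of $V$ be an orthonormal basis of $G^\perp$. Split $V$ into its first $s$ rows $V_1$ and its remaining rows $V_2$, so that $g_G(x)=\|V_1+xV_2\|_F$. For any unit vector $v$,

$$
1\le\|V_1v\|_2+\|V_2v\|_2\le g_G(x_0)+(1+\|x_0\|_2)\|V_2v\|_2\le\tfrac12+(1+\sqrt D)\|V_2v\|_2 .
$$

Hence the linear map $x\mapsto xV_2$ has rank $d$, and its nonzero singular values are at least $c$.

On $S$ one has $\|(x-x_0)V_2\|_F\le2\eta$. So $S$ lies within $2\eta/c$ of an affine subspace of codimension $d$ through $x_0$, and within $\sqrt D\,2^{-l}$ of $x_0$. Its volume is therefore at most $C2^{-kd}2^{-l(D-d)}$. Divide by the volume $2^{-lD}$ of $Q$. ∎

**Lemma B.2.** *There is a tree of dyadic cubes with levels $0,\dots,J$, in which every cube of level less than $J$ retains $2^d$ of its children, with the following property. For every $G\in\mathbb G$, each level has at most $m_0$ retained cubes near $G$, where $m_0=C$ if $s=2R$ and $m_0=CJ^2$ if $s=R$.*

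*Proof.* If $s=2R$, then $D=d$. Retain every cube and apply Lemma B.1 with $l=0$.

If $s=R$, let each retained cube independently retain a uniformly chosen set of $2^d$ children. Fix $G$ and $k\le J$. Let $Z$ count the retained level-$k$ cubes with $g_G(x_Q)\le4\sqrt D\,2^{-k}$, and let $Z_l$ be its conditional expectation given levels $0,\dots,l$.

Then $Z_l=\sum_Qp_Q$, where the sum is over retained cubes of level $l$, and $p_Q$ is $2^{(k-l)d}$ times the fraction in Lemma B.1. In particular $p_Q\le C_1$. Given levels $0,\dots,l$, the variable $Z_{l+1}$ is a sum of independent terms, one for each such $Q$. The term for $Q$ has mean $p_Q$ and lies in $[0,C_2]$, where $C_2=2^dC_1$. Since $e^y\le1+y+y^2$ on $[0,1]$,

$$
\mathbb Ee^{tZ_{l+1}}\le\mathbb Ee^{(t+C_2t^2)Z_l}\qquad\text{for }0\le t\le1/C_2 .
$$

Iterate this from $Z_k=Z$ down to $Z_0$, starting at $t_0=1/(4C_2J)$. While the coefficient is at most $2t_0$, a step increases it by at most $4C_2t_0^2=t_0/J$. It therefore never exceeds $2t_0$, and $\mathbb Ee^{t_0Z}\le e^{2t_0C_1}\le e$. By Markov's inequality,

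$$
\Pr(Z>\lambda J^2)\le\exp\{1-\lambda J/(4C_2)\}.
$$

Take a net of $\mathbb G$ with mesh $2^{-J}/T$ and at most $C2^{JT^2}$ members. For a large constant $\lambda$, a union bound gives a tree in which $Z\le\lambda J^2$ for every member of the net and every $k\le J$. By the Lipschitz property, any cube near an arbitrary $G$ is counted in $Z$ for the closest member of the net. ∎

### B.2 The Loadings

Let $x_1,\dots,x_N$ be the centres of the $N=2^{dJ}$ leaves of this tree, and put $F_j=F(x_j)$. For a retained cube $Q$ of level $k$ and a point $x\in Q$, define

$$
z:=\frac{2^k(x-x_Q)}{\sqrt D}\in\mathbb R^D,\qquad\psi_Q(x):=(1,z,z^{\otimes2},z^{\otimes3},\dots)\in\ell_2 .
$$

Since $\|z\|_2\le1/2$, one has $1\le\|\psi_Q(x)\|_2^2\le4/3$. Let $\phi_j$ be the direct sum, over all retained cubes, of the vectors

$$
2^{(k(Q)-J)/2}\,1\{x_j\in Q\}\,\psi_Q(x_j).
$$

Each $x_j$ lies in one cube of each level, so $1\le\|\phi_j\|_2^2\le8/3$. Inequality (4.1) involves the $\phi_j$ only through their inner products. It may therefore be proved for these vectors, which can afterwards be mapped isometrically into $\mathbb R^N$.

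Fix $\omega$ and $G$, and put $\Psi_Q:=\sum_{x_j\in Q}\omega_j\,\psi_Q(x_j)\otimes F_j^\top M_G$. By construction,

$$
\|(\omega\cdot\Gamma)M_G\|_F^2=\sum_Q2^{k(Q)-J}\|\Psi_Q\|_F^2. \tag{B.1}
$$

**Lemma B.3.** *If $Q$ has level $k$ and is far from $G$, then $\big|\sum_{x_j\in Q}\omega_j\big|\le2^k\|\Psi_Q\|_F$.*

*Proof.* Put $g=g_G(x_Q)>2\sqrt D\,2^{-k}$ and $E=F(x_Q)^\top M_G/g$, so that $\|E\|_F=1$. The function $x\mapsto\langle E,F(x)^\top M_G\rangle$ is affine and $1$-Lipschitz, and it equals $g$ at $x_Q$. It can therefore be written as $g(1-w^\top z)$, with $\|w\|_2\le\sqrt D\,2^{-k}/g\le1/2$.

Let $y:=g^{-1}(1,w,w^{\otimes2},\dots)$. Then $\|y\|_2\le2^k$, and summing a geometric series gives $\langle y,\psi_Q(x)\rangle=1/\{g(1-w^\top z)\}$. Consequently

$$
\big\langle y\otimes E,\ \psi_Q(x)\otimes F(x)^\top M_G\big\rangle=1\qquad\text{for all }x\in Q .
$$

So $\sum_{x_j\in Q}\omega_j=\langle y\otimes E,\Psi_Q\rangle$, and the Cauchy–Schwarz inequality completes the proof. ∎

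### B.3 Proof of Parts (i) and (ii)

Let $\mathcal W$ be the set of retained cubes that are far from $G$ and have no ancestor far from $G$, as in a Whitney decomposition. These cubes are disjoint. Each is either the root or the child of a near cube, so there are at most $2^dm_0$ of them at any level. A leaf not covered by $\mathcal W$ is near $G$, so there are at most $m_0$ such leaves.

By Lemma B.3, the Cauchy–Schwarz inequality and (B.1),

$$
\begin{aligned}
\Big|\sum_j\omega_j\Big|&\le\sqrt{m_0}\,\|\omega\|_2+\sum_{Q\in\mathcal W}2^{k(Q)}\|\Psi_Q\|_F\\
&\le\sqrt{m_0}\,\|\omega\|_2+\Big(\sum_{Q\in\mathcal W}2^{k(Q)+J}\Big)^{1/2}\|(\omega\cdot\Gamma)M_G\|_F .
\end{aligned}
$$

The sum in parentheses is at most $2^{d+1}m_04^J$. Squaring gives (4.1) with $L=2^J$ and $m=2^{d+2}m_0$. ∎

### B.4 Proof of Part (iii)

Let $\phi_j$ be the $j$-th unit vector, and let $F_j=(1,x_j,\dots,x_j^{T-1})^\top$ with $x_j=j/N$. Given $G$, choose a unit vector $v\perp G$ and put $p(x)=\sum_{t=1}^Tv_tx^{t-1}$. Then

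$$
\|(\omega\cdot\Gamma)M_G\|_F^2\ge\sum_j\omega_j^2p(x_j)^2 .
$$

Lagrange interpolation at any $T$ of the points $x_j$ gives $1=\|v\|_2\le CN^{T-1}\max|p(x_j)|$, where the maximum is over those points. Hence $|p(x_j)|\ge cN^{1-T}$ for all but at most $T-1$ indices. Treating those indices separately gives

$$
\Big|\sum_j\omega_j\Big|\le\sqrt T\,\|\omega\|_2+CN^{T-1/2}\|(\omega\cdot\Gamma)M_G\|_F ,
$$

which implies (4.1) with $L=N^T$ and $m=C$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Proposition 4

*Covariates.* Take $\delta_1\in\mathbb R$ and $\omega\in\mathbb R^{K-1}$, and put $\sigma=\sum_{j\le N}\omega_j$. Since the blocks in (4.2) are disjoint,

$$
\begin{aligned}
\Delta&:=\|(\delta_1B_0+\omega\cdot W)M_G\|_F^2\\
&=(T-2R)\left\{(\delta_1-\sigma/\sqrt m)^2+\|\omega\|_2^2\right\}+L^2\Big\|\sum_{j\le N}\omega_j\Gamma_jM_G\Big\|_F^2 .
\end{aligned}
$$

By (4.1), $\delta_1^2\le2(\delta_1-\sigma/\sqrt m)^2+2\sigma^2/m\le2\Delta$. Also $\|\omega\|_2^2\le\Delta$. Hence, for every $G\in\mathbb G$,

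$$
\Delta\ge\tfrac13\left(\delta_1^2+\|\omega\|_2^2\right). \tag{C.1}
$$

Put $\nu^2:=\max\{1,NL^2/(K-1)\}$, so that $1\le\nu\le L$. The average of $\|W_j\|_F^2$ over $j$ is at most

$$
2T+\frac{4T^2NL^2}{K-1}\le6T^2\nu^2.
$$

Every real symmetric matrix is orthogonally similar to one with constant diagonal. Applying this to the Gram matrix of the $W_j$ gives an orthogonal matrix $H$ such that each $W'_k:=\sum_jH_{kj}W_j$ has squared norm equal to that average. Define

$$
X_1:=\sqrt n\,OB_0,\qquad X_{k+1}:=\sqrt n\,\nu^{-1}OW'_k\quad(k=1,\dots,K-1).
$$

Then $\|X_k\|_F^2\le6T^2n$, so the covariates have bounded fourth moments by (A.2). By (C.1), CS1 holds with $b=1/(3T)$, and so does CS when $\nu=1$. The restriction of $(B_0,W_1,\dots,W_{K-1})$ to blocks $0,\dots,K-1$ is block triangular with identity diagonal blocks. Hence $\mathscr X$ has full column rank.

*Parameters.* For $j\le N$, let $\beta^{(j)}$ have entries $\beta_1^{(j)}=a/\sqrt{mn}$ and $\beta_{k+1}^{(j)}=a\nu H_{kj}/\sqrt n$. Then $\|\beta^{(j)}\|_2\le2aL/\sqrt n\le2$, and

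$$
\beta^{(j)}\cdot X=aO(m^{-1/2}B_0+W_j)=aOB_j+\Lambda_jF_j^\top . \tag{C.2}
$$

Here $\Lambda_j:=aL\,O(\phi_j\otimes I_s)$, with $\phi_j\otimes I_s$ placed in the block of $sN$ rows. The columns of $\Lambda_j$ have norm at most $2\sqrt n$, so its entries have bounded fourth moments by (A.2).

*The case $s\le R$.* For each $j\le N$ and each sign, take coefficients $\pm\beta^{(j)}$, factor term $\mp\Lambda_jF_j^\top$ and error $OU$, with $U$ independent of $O$. If $s<R$, add zero columns to the factors and loadings. The factors are nonrandom, and (C.2) gives $Y=O(U\pm aB_j)$.

Let $\mathbb P_+$ and $\mathbb P_-$ be the two laws of $(O,Y)$ obtained by averaging over $j$. Since $U$ conceals $a$, their total variation distance is at most $1/2$. Any estimator is a function of $(O,Y)$, so

$$
\mathbb P_+(\hat\beta_1\le0)+\mathbb P_-(\hat\beta_1>0)\ge\tfrac12 .
$$

Under one of these models, the error is therefore at least $a/\sqrt{mn}$ with probability at least $1/4$.

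*The case $s=2R$.* Split $\Lambda_j=(\Lambda_j',\Lambda_j'')$ and $F_j=(F_j',F_j'')$ into groups of $R$ columns. In model $j$, take coefficients $\beta^{(j)}$, factor term $-\Lambda_j'F_j'^\top$ and error $OU$. By (C.2),

$$
Y=O(U+aB_j)+\Lambda_j''F_j''^\top .
$$

By maximal coupling, there is a triple $(j^*,U,U')$, independent of $O$, in which $j^*$ and $U$ are independent, $U'$ has the law of $U$, and $\Pr(U'\ne U+aB_{j^*})\le1/4$. In model $0$, take $\beta=0$, factor term $\Lambda_{j^*}''F_{j^*}''^\top$ and error $OU'$. This model also satisfies MD.

The law of $(O,Y)$ under model $0$ is within $1/4$ of the average of its laws under models $1,\dots,N$. The values of $\beta_1$ differ by $a/\sqrt{mn}$. Comparing $\hat\beta_1$ with their midpoint, as above, completes the proof of (i) and (ii).

*Strength.* Since the top block of $F_j$ is $I_s$, all eigenvalues of $F_j^\top F_j$ are at least one. For the same reason, the first $s$ columns of (C.2) equal $\Lambda_j$ plus a matrix of spectral norm $a$. These columns lie in the column space of $\mathscr X$, so $\|M_{\mathscr X}\Lambda_j\|_2\le a$.

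Since $\Lambda_j^\top\Lambda_j=a^2L^2\|\phi_j\|_2^2I_s$, all eigenvalues of $\Lambda_j^\top P_{\mathscr X}\Lambda_j$ are at least $a^2(L^2-1)$. Both bounds pass to any subset of the columns, which proves (iii). ∎

### C.2 The Errors

**Lemma C.1.** *If $N\ge1024$, there is a random matrix $U$ that conceals $a=\sqrt{N/(128T)}$ and satisfies $\mathbb EU=0$, $\operatorname{Var}(\operatorname{vec}U)=I_{nT}$ and $\mathbb E\|U\|_F^4\le Cn^2$.*

*Proof.* Let $\pi=128/N\le1/8$. Let $\xi_1,\dots,\xi_N$ be independent, equal to $\pm\pi^{-1/2}$ with probability $\pi/2$ each, and zero otherwise. The matrices $B_j/\sqrt T$ are orthonormal. Put

$$
U:=\sum_{j=1}^N\xi_jB_j/\sqrt T+U^\perp,
$$

where $U^\perp$ is independent of $\xi$ and standard normal on the orthogonal complement of $B_1,\dots,B_N$. The mean and variance are as claimed. The fourth moment bound follows from $\mathbb E(\sum_j\xi_j^2)^2\le N/\pi+N^2\le2n^2$.

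Adding $aB_j$ increases $\xi_j$ by $\pi^{-1/2}$ and leaves everything else unchanged. Let $S$ count the coordinates of $\xi$ that equal $\pi^{-1/2}$. It is binomial with mean $64$ and variance at most $64$. On the support of $\xi$, the ratio of the mass function after the random shift to the original mass function is at least

$$
\frac SN\cdot\frac{1-\pi}{\pi/2}=(1-\pi)\frac S{64}.
$$

The total variation distance is therefore at most

$$
\mathbb E\Big(1-(1-\pi)\frac S{64}\Big)_+\le\pi+\mathbb E\Big|1-\frac S{64}\Big|\le\frac18+\frac18 .
$$

The other sign follows by symmetry. ∎

With this choice of $U$, the errors in Proposition 4 have mean zero and identity covariance given $O$, and hence given $\mathcal C$. They satisfy ER, and they have bounded fourth moments by (A.2).

### C.3 Proofs of Theorems 1 and 2

The upper bounds follow from Proposition 2.

For the lower bounds, use Proposition 3(ii) if FF is imposed and Proposition 3(i) otherwise. In both cases $L=2^J$ and $N=L^d$, with $m=CJ^2$ and $m=C$ respectively. Take $U$ and $a$ from Lemma C.1.

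Suppose that $J\to\infty$ with $N\le K-1$ and $NL^2\le n$. Then $aL\le\sqrt n$. Also $N\le n^{d/(d+2)}=o(n)$, so $TK+sN\le n$ for large $n$. Proposition 4 therefore applies, and gives

$$
\mathfrak R\gtrsim\sqrt{\frac N{mn}} . \tag{C.3}
$$

For Theorem 1, take the largest $J$ with $N\le K-1$ and $NL^2\le n$. Then $N\asymp\min\{K,n^{d/(d+2)}\}=n\rho_d^2$ and $J\lesssim\log K$. So (C.3) gives both lower bounds.

For Theorem 2 and Remark 3, take the largest $J$ with $NL^2\le K-1$. Assumption CS then holds and $N\asymp K^{d/(d+2)}$, so

$$
\mathfrak R\gtrsim\frac{K^{d/(2d+4)}}{\sqrt{mn}} .
$$

When $K\asymp n$, the right side is of order $n^{-1/(d+2)}/\sqrt m$, as required. In that case $a^2(L^2-1)\asymp NL^2\asymp n$, so Proposition 4(iii) gives the statement about the eigenvalues. ∎

## Appendix D. Proofs for Section 6

### D.1 Proof of Proposition 5

For the upper bound in (i), take $h=n^{-1/2}$ in (A.3). Given $\mathcal C$, the maximum is over polynomially many centred normal variables with variance $O(1/n)$. Its expectation is therefore $O(\sqrt{\log n/n})$.

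For the lower bounds, use Proposition 3(iii) with the largest $N$ such that $NL^2=N^{2T+1}\le K-1$. Let $U$ have i.i.d. entries with a positive symmetric density $f$, and put

$$
\chi(a):=\int\frac{f(u-a)^2}{f(u)}\,du.
$$

The likelihood ratio of $U\pm aB_{j^*}$ with respect to $U$ is the average of $N$ independent variables, each with mean one and second moment $\chi(a)^T$. The total variation distance is thus at most $\frac12\sqrt{\chi(a)^T/N}$. So $U$ conceals $a$ whenever $\chi(a)^T\le N/4$. In both cases below $a^2\le N$, and hence $aL\le\sqrt n$.

(i) Here $\chi(a)=e^{a^2}$, so take $a^2=\log(N/4)/T\asymp\log n$. The matrix $OU$ has i.i.d. standard normal entries and is independent of $O$. Proposition 4 gives the result.

(ii) Here $\chi(a)\le\sup_uf(u-a)/f(u)\le C(1+a^2)^3$, so one can take $a=cN^{1/(6T)}\asymp n^\gamma$. Because this error law is not rotation invariant, two changes are made to the construction in Appendix C.1.

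First, let $H$ be the discrete cosine matrix, which is orthogonal with entries at most $\sqrt{2/(K-1)}$ in absolute value. The $\Gamma_j$ are mutually orthogonal with $\|\Gamma_j\|_F^2\le T$, so

$$
\|W_k'\|_F^2\le T+\frac{2TNL^2}{K-1}+\frac{2TN^2}{K-1}\le5T .
$$

Second, let $O$ be the identity on blocks $1,\dots,N$, and uniformly distributed on the remaining $n-TN\ge n/2$ rows. On the former rows the covariates are bounded by $\sqrt{2n/(K-1)}=O(1)$ and the loadings vanish. On the latter rows (A.2) applies. Thus MD holds, and CS holds as before.

Take $\varepsilon=U$. Since $OB_j=B_j$ for $1\le j\le N$, the outcome is $Y=U\pm aB_j$. The argument for the case $s\le R$ then gives $\mathfrak R\gtrsim a/\sqrt n$. ∎

### D.2 Proof of Proposition 6

By (A.3), it suffices to show that $\mathbb E[\sup_G\langle A_G,\varepsilon\rangle^2\mid\mathcal C]\lesssim1/n$. Let $\mathbf X$ be the $nT\times K$ matrix with columns $\operatorname{vec}(X_k)/\sqrt{nT}$, let $\mathbf M_G=M_G\otimes I_n$, and let $e_1$ be the first unit vector. Then

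$$
\sqrt{nT}\operatorname{vec}A_G=\mathbf M_G\mathbf X(\mathbf X^\top\mathbf M_G\mathbf X)^{-1}e_1 .
$$

Assumption BG gives $\|\mathbf X\|_2^2\le\bar C$, and CS gives $\|(\mathbf X^\top\mathbf M_G\mathbf X)^{-1}\|_2\le1/b$. Cover $\mathbb G$ by finitely many coordinate balls on which $M_G$ has bounded derivatives. By the product rule and the formula for the derivative of an inverse, every derivative of $A_G$ of order at most $q+1$ has Frobenius norm $O(n^{-1/2})$, uniformly in $G$ and $K$.

On a ball in $\mathbb R^{2q}$, Sobolev's inequality states that

$$
\sup|\varphi|^2\le C\sum_{|\alpha|\le q+1}\int(\partial^\alpha\varphi)^2 .
$$

Apply it to $\varphi(G)=\langle A_G,\varepsilon\rangle$, take conditional expectations, and use (A.1). This proves the first claim.

For the second claim, recall the following bound (Davidson and Szarek, 2001, Theorem II.13). If $p\ge K$, the singular values of a $p\times K$ standard normal matrix lie in $[\sqrt p-\sqrt K-t,\ \sqrt p+\sqrt K+t]$ with probability at least $1-2e^{-t^2/2}$.

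With $p=nT$, this gives $\|\delta\cdot X\|_F\le3\sqrt{nT}\|\delta\|_2$ for all $\delta$, with probability approaching one. With $p=n(T-2R)$, it likewise gives $\|(\delta\cdot X)M_G\|_F\ge c\sqrt n\|\delta\|_2$ for any fixed $G$, where $c$ does not depend on $G$. Apply the second bound on a fixed finite net of mesh $c/(6\sqrt T)$. The first bound then extends it to all of $\mathbb G$, with constant $c/2$.

The inequalities in BG and CS therefore hold on a $\mathcal C$-measurable event whose probability tends to one. The argument above applies on that event. ∎
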